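# Open Multi-Agent Systems: Best and Worst Graphs for Gossiping with Random Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pairwise gossip in a growing population. With $n$ agents present, the next event is an arrival with probability $p_n$; otherwise a uniformly chosen agent averages its value with a uniformly chosen neighbor. Incoming values are i.i.d. with variance $\sigma^2$. For all-to-all communication and $p_n=p$, Hendrickx and Martin proved that the expected empirical variance tends to $p\sigma^2$. We allow any time-varying connected graphs chosen without seeing the values. If $p_n\to p$, then almost surely all limit points of the empirical variance lie between $p^2\sigma^2$ and $6\sqrt p\,\sigma^2$, and both orders are attained. If the graphs must also ignore which pairs have interacted, the smallest achievable upper limit has order $p\lambda3^{-\lambda}\sigma^2$ as $p\to0$, where $\lambda=\sqrt{2\log_3(1/p)}$. For arbitrary $p_n$, we give a necessary and sufficient condition for the expected variance to vanish, which is the same for all these graphs.

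## I. Introduction

In sensor networks, peer-to-peer systems and social groups, new members appear while the existing ones are still trying to agree. Averaging removes disagreement and arrivals restore it, so performance is measured by the level at which the two effects balance.

Hendrickx and Martin [1] computed this level for all-to-all gossip. In a growing system, the expected variance tends to $p\sigma^2$ if the arrival probability is eventually equal to $p$, and to zero if it tends to zero. They left open the case of gossip on a graph, and the behavior of individual realizations. These questions raise two difficulties.

*Moments do not close:* On a general graph, the expected effect of a gossip step depends on where the values sit, and not only on their first two moments.

*Spectral gaps vanish:* Under a constant arrival probability, the population doubles while a typical agent takes part in a bounded number of interactions. Estimates based on global mixing then say little about a poorly connected graph.

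### A. Contribution

We let the graph change at every step, provided it is chosen without seeing the values. We follow the weights with which the incoming values enter the state, and Section III describes how each event acts on them. Section IV deduces bounds in expectation for systems of fixed size.

Our main results, in Section V, concern the growing system. When $p_n\to p\in(0,1)$, they give the following extreme values of the almost sure upper limit of the variance, in units of $\sigma^2$.

| Choice of graphs | Upper limit | Example |
|---|---|---|
| Worst connected | between $\sqrt p/2$ and $6\sqrt p$ | path |
| Best regular | $p$ | complete graph |
| Best ignoring past interactions | $\Theta(p\lambda3^{-\lambda})$ as $p\to0$ | layered trees |
| Best using past interactions | between $p^2$ and $8p^2$ | star with a moving center |

Here $\lambda=\sqrt{2\log_3(1/p)}$. We also replace the sufficient condition $p_n\to0$ of [1] by one that is necessary and sufficient for the expected variance to vanish on connected graphs. The incoming values need only have finite variance.

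### B. Other works on open systems and averaging

The moment approach of [1] was extended in [2] to continuous time and variable size, still in expectation and with all-to-all communication. The lower bounds of [3] concern a different quantity, the error in tracking the average input of the agents present. Other consensus dynamics on open graphs are analyzed in [4], [5] through the algebraic connectivity. Growth conditions for consensus in an all-to-all differential model appear in [6].

For closed systems, the gossip rule used here comes from [7]. The closest work to our upper bound is that of Elboim, Peres and Peretz [8]. On a fixed connected graph whose edges each ring at unit rate, they prove that the variance of i.i.d. opinions decays at least as $t^{-1/2}$, down to order $1/n$. Our Lemma 3 adapts their Lemma 2.1 to unit rate per agent. It uses the classical bound on the sum of degrees along a shortest path, familiar from Metropolis walks [9]. Our computation on the path uses the two-particle walk studied in [10], [11].

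## II. System Description

At time $t\in\mathbb N$ there are $n(t)$ agents, with values $x_i(t)$. Every agent $k$, including those present at time $0$, starts with a value $\xi_k$. The $\xi_k$ are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$, and are independent of all other randomness. Each step is one of the following events.

*(a) Gossip:* An undirected graph $G_t$ on the agents is given, with loops allowed, in which agent $i$ has $d_i\ge1$ neighbors. An initiator $i$ is selected uniformly, and a partner $j$ is selected uniformly among its neighbors. Both take the value $(x_i+x_j)/2$.

*(b) Arrival:* A new agent is added.

*(c) Replacement:* A uniformly selected agent is removed and a new one is added.

The sequence of event types is the *schedule*, and each selection uses fresh randomness. A *policy* is a rule for choosing the graphs. It may use the schedule, the past selections and independent randomness, but not the values. A policy is *prescribed* if it does not use the selections either, and *connected* if every $G_t$ is connected. The complete graph with all loops gives the interactions of [1].

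We write $\mathbb E_t$ for expectation given the schedule, the graphs up to $G_t$ and the selections before step $t$. A prime marks a quantity after the event.

### Quantities of interest

Disagreement is measured by $\operatorname{Var}(x)=\frac1n\sum_i(x_i-\bar x)^2$, where $\bar x$ is the mean value. We also use two graph parameters,
$$
\alpha(G)=\frac1{2n}\sum_j\Big|\sum_{i\sim j}\frac1{d_i}-1\Big|,\qquad \eta(G)=\frac1n\sum_i\frac1{d_i}.
$$
A $d$-regular graph has $\alpha=0$ and $\eta=1/d$.

By linearity, $x(t)=M(t)\xi$, where $M$ has a row $M_i$ for each agent present and a column for each agent seen so far. This matrix is independent of $\xi$. Set
$$
r_i=\|M_i\|^2,\qquad \kappa_{ij}=\langle M_i,M_j\rangle,\qquad F=\sum_i r_i,\qquad S=\sum_i\sqrt{r_i}.
$$
The entries of $M$ are nonnegative, its rows sum to $1$, and its columns sum to at most $1$. Hence its operator norm is at most $1$, and
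$$
\kappa_{ij}\ge0,\qquad \sum_j\kappa_{ij}\le1,\qquad (S/n)^2\le F/n\le 1. \tag{1}
$$
The column sums also give $\mathbb E_t\bar x^2\le\sigma^2/n$, so
$$
\sigma^2(F-1)/n\le\mathbb E_t\operatorname{Var}(x)\le\sigma^2F/n. \tag{2}
$$

## III. Effect of the Different Events

**Lemma 1 (Arrival and replacement).** *Let $Z$ be $F$ or $S$. At an arrival, $Z'=Z+1$. At a replacement, $\mathbb E_tZ'=(1-1/n)Z+1$.*

*Proof.* The newcomer's row is a unit vector. A replacement also deletes a uniformly chosen row. ∎

**Lemma 2 (Gossip on any graph).** *At a gossip step, $S-S'$ and $\delta:=F-F'=\frac12\|M_i-M_j\|^2$ lie in $[0,1]$, and*
$$
\mathbb E_t(S-S')\le\frac Sn,\qquad -\alpha(G_t)-\eta(G_t)\le\mathbb E_t\delta-\frac Fn\le\alpha(G_t).
$$

*Proof.* We have $S-S'=\|M_i\|+\|M_j\|-\|M_i+M_j\|\ge0$. The rows are nonnegative, so $\|M_i+M_j\|\ge\|M_j\|$ and $S-S'\le\sqrt{r_i}\le1$. Since $i$ is uniform, the first inequality follows.

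Next, $\delta=\frac12(r_i+r_j)-\kappa_{ij}\le1$. Agent $j$ is the partner with probability $\frac1n\sum_{i\sim j}1/d_i$, so the mean of $\frac12(r_i+r_j)$ is within $\alpha(G_t)$ of $F/n$. By (1), $0\le\mathbb E_t\kappa_{ij}\le\eta(G_t)$. ∎

**Lemma 3 (Gossip on a connected graph).** *Let $w$ be a nonzero column of $M$, with $u=\sum_iw_i^2$ and $\nu=\sum_iw_i$. At a gossip step on a connected graph, $u'\le u$ and*
$$
\mathbb E_t(u-u')\ge\frac{\nu}{18n}\Big(\frac u\nu-\frac1n\Big)_+^3 .
$$

*Proof.* The decrement $u-u'=\frac12(w_i-w_j)^2$ has mean $\mathcal E/(2n)$, where
$$
\mathcal E=\sum_i\frac1{d_i}\sum_{j\sim i}(w_i-w_j)^2 .
$$
For $\min w\le y<\max w$, let $U=\{i:w_i>y\}$. Take a shortest path $v_0,\dots,v_{k+1}$ from a maximizer $v_0$ of $w$ to the complement of $U$.

For $m<k$, all neighbors of $v_m$ lie in $U$. If $v_k$ has $a$ neighbors in $U$, then a fraction at least $1/(a+1)$ of its neighbors lie outside $U$. Therefore
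$$
\mathcal E\ge\sum_{m<k}\frac{(w_{v_m}-w_{v_{m+1}})^2}{d_{v_m}}+\frac{(w_{v_k}-y)^2}{a+1}.
$$
Every vertex is adjacent to at most three vertices of the path, and $v_0$ to at most two. Thus $\sum_{m<k}d_{v_m}+a+1\le3|U|$, and Cauchy–Schwarz gives $(\max w-y)^2\le3|U|\mathcal E$.

Integrating over $y$ yields $(\max w-\min w)^3\le9\nu\mathcal E$. We conclude using $\max w\ge u/\nu$, $\min w\le1/n$ and $\nu\le1$. ∎

To iterate this bound, define $\phi_a(y)=y\,(1+ay_+^2/9)^{-1/2}$ for $a\ge0$. This function is increasing, concave and $1$-Lipschitz on $\mathbb R$, and
$$
\phi_a\circ\phi_b=\phi_{a+b},\qquad y-\frac{y_+^3}{18n}\le\phi_{1/n}(y),\qquad \phi_a(1)=\frac3{\sqrt{9+a}}. \tag{3}
$$

## IV. Fixed-Size System with Replacements

Here and below, $q=(1-p)/p$ whenever $p>0$.

**Theorem 4.** *Let $n\ge2$, and let each event independently be a replacement with probability $p\in(0,1)$ and a gossip step otherwise. Under any policy, each limit point $v$ of $\mathbb E\operatorname{Var}(x(t))/\sigma^2$ satisfies the following.*

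*(i) $v\ge p^2-1/n$. If the policy is connected, then $v\le6\sqrt p+1/n$.*

*(ii) If $\alpha(G_t)\le\alpha$ and $\eta(G_t)\le\eta$ always hold for constants $\alpha,\eta$, then $p-\alpha-1/n\le v\le p+\alpha+\eta$.*

*Proof.* Lemmas 1 and 2 give
$$
\mathbb ES'\ge(1-\tfrac1n)\mathbb ES+p,\qquad p-\alpha\le\mathbb EF'-(1-\tfrac1n)\mathbb EF\le p+\alpha+\eta .
$$
With (1), (2) and Jensen's inequality, this proves (ii) and the lower bound in (i).

For the upper bound, condition on the schedule. For the column of a given agent, put $z=\mathbb Eu/\mathbb E\nu$. A replacement multiplies both expectations by $1-1/n$, so it preserves $z$. Gossip preserves $\nu$, so $\mathbb E\nu$ equals the probability that the agent is still present.

At a gossip step, Lemma 3 and Jensen's inequality with weight $\nu/\mathbb E\nu$ give $z'-1/n\le\phi_{1/n}(z-1/n)$. Iterating with (3), summing over columns and removing the conditioning, we obtain
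$$
\mathbb EF(t)/n\le1/n+\mathbb E\,\phi_{A_t/n}(1),
$$
where $A_t$ counts the gossip steps since the entry of a uniformly chosen agent present at time $t$.

Looking backward in time, each step is a gossip with probability $1-p$ and this agent's entry with probability $p/n$. So $A_t$ converges in law to a variable $A$ with $\mathbb P(A\ge k)=(1+\frac1{nq})^{-k}$. This variable stochastically dominates $nqX-1$, where $X$ is a standard exponential variable. Hence
$$
\mathbb E\phi_{A/n}(1)\le3\,\mathbb E(qX)^{-1/2}=3\sqrt{\pi/q}.
$$
This is at most $6\sqrt p$ for $p\le1/36$. For larger $p$, use $F\le n$. ∎

## V. Growing System without Departures

The system now starts with one agent. When $n$ agents are present, each event is independently an arrival with probability $p_n\in(0,1]$ and a gossip step otherwise. Let $t_n$ be the first time with $n$ agents, and set
$$
V_n=\operatorname{Var}(x(t_n))/\sigma^2 .
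$$
The next theorem is proved in Appendix A.

**Theorem 5.** *Consider the growing system under any policy.*

*(i) If $p_n\to p\in[0,1]$, then $\liminf V_n\ge p^2$ almost surely. If the policy is also connected, then $\limsup V_n\le6\sqrt p$ almost surely.*

*(ii) If $p_n\to p\in[0,1]$, then almost surely all limit points of $V_n$ lie in $[p-\alpha,\ p+\alpha+\eta]$, where $\alpha=\limsup\alpha(G_t)$ and $\eta=\limsup\eta(G_t)$.*

*(iii) If the policy is connected and $(p_n)$ is arbitrary, then $\mathbb EV_n\to0$ if and only if*
$$
\frac1n\sum_{(1-\varepsilon)n\le m<n}\frac1{p_m}\longrightarrow\infty\qquad\text{for every }\varepsilon\in(0,1). \tag{4}
$$

The variables $V_n\le\frac1{n\sigma^2}\sum_{k\le n}\xi_k^2$ are uniformly integrable. Part (ii) with $\alpha=\eta=0$ therefore contains both parts of the growing-system theorem of [1], and strengthens them to almost sure convergence. The same limit holds whenever the minimum degree diverges, however slowly, and the ratio of maximum to minimum degree tends to $1$. Part (ii) also shows that no regular graphs can do better.

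Condition (4) is strictly weaker than $p_n\to0$. It holds, for example, when $p_m=1/m$ at perfect squares and $p_m=1$ elsewhere.

The graphs thus have no influence on whether a connected system has vanishing expected variance. They do affect the level of disagreement when $p>0$, as the next theorem shows. Its proof is in Appendix B.

**Theorem 6.** *Consider the growing system with $p_n\to p\in(0,1)$.*

*(i) On the path $1-2-\dots-n$, with agents in order of arrival, almost surely*
$$
V_n\to\frac{p(1+R)}{R+p(2-p)}\ \ge\ \frac{\sqrt p}2,\qquad R=\sqrt{p(4-3p)} .
$$

*(ii) If $G_t$ is a star centered at an agent maximizing $r_i(t)$, then $\limsup V_n\le8p^2$ almost surely.*

*(iii) There is an absolute constant $p_0>0$ such that the following holds for $p\le p_0$, with $\lambda=\sqrt{2\log_3(1/p)}$. Every prescribed policy satisfies*
$$
\limsup V_n\ge\tfrac1{108}\,p\lambda3^{-\lambda}\quad\text{almost surely},
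$$
*and some prescribed connected policy satisfies $\limsup V_n\le40\,p\lambda3^{-\lambda}$ almost surely.*

**Interpretation.** All these policies perform the same number of gossip steps, with uniformly chosen initiators. The star directs every interaction to the agent whose value has the largest conditional variance, which requires knowing who has interacted with whom. Without that knowledge, one can still improve on all-to-all gossip by a factor that diverges as $p\to0$, but more slowly than any power of $1/p$.

## VI. Conclusions

For connected graphs chosen without seeing the values, the asymptotic disagreement of the growing system ranges from order $p^2$ to order $\sqrt p$ along almost every realization. The all-to-all value $p$ is optimal among regular graphs, but not among prescribed ones. The optimal constants remain open, as do the sharpness of Theorem 4 and the case of graphs that depend on the values.

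## Appendix

### A. Proof of Theorem 5

Let $K_m=t_{m+1}-t_m-1$ be the number of gossip steps performed with $m$ agents. Define
$$
a_{k,n}=\sum_{m=k}^{n-1}\frac{K_m}m,\qquad \beta_n=\frac1n\sum_{k=1}^n\prod_{m=k}^{n-1}\Big(1-\frac1m\Big)^{K_m}.
$$
We first prove a statement valid for every schedule.

**Proposition 7.** *Fix a schedule of gossip steps and infinitely many arrivals, and any policy. Almost surely:*

*(a) $V_n-F(t_n)/n\to0$. If the graphs are deterministic, also $V_n-\mathbb EF(t_n)/n\to0$.*

*(b) $V_n\ge\beta_n^2-o(1)$, and $\beta_n-\alpha-o(1)\le V_n\le\beta_n+\alpha+\eta+o(1)$ with $\alpha,\eta$ as in Theorem 5.*

*(c) If the policy is connected, then $V_n\le\frac1n\sum_{k\le n}\phi_{a_{k,n}}(1)+o(1)$ and $\limsup V_n\le6\sqrt{\limsup\beta_n}$.*

*Proof.* We use a standard martingale estimate. Suppose that each $Y_s$, for $s<t_n$, is determined once step $s$ is complete, that $|Y_s|\le1$, and that $\sum_sY_s^2\le n$. For $|\tau|\le1/2$,
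$$
\mathbb E_se^{\tau Y_s-\tau^2Y_s^2}\le1+\tau\mathbb E_sY_s\le e^{\tau\mathbb E_sY_s}.
$$
Iterating with $\tau=\pm\varepsilon/2$ gives, for $0<\varepsilon\le1$,
$$
\mathbb P\Big(\Big|\sum_s(Y_s-\mathbb E_sY_s)\Big|\ge\varepsilon n\Big)\le2e^{-\varepsilon^2n/4}. \tag{5}
$$
By Borel–Cantelli these sums are almost surely $o(n)$, even when the $Y_s$ depend on $n$. By Lemmas 1 and 2, the gossip decrements of $F$ before $t_n$ sum to at most $n$, and so do those of $S$.

*(a)* The Hanson–Wright inequality [12, Theorem 1.1] has the following consequence. If $\zeta_1,\dots,\zeta_n$ are independent, centered and bounded by $C$, and $\|B\|\le1$, then
$$
\mathbb P\big(|\zeta^TB\zeta-\mathbb E\zeta^TB\zeta|>\varepsilon n\big)\le2e^{-cn},\qquad c=c(\varepsilon,C)>0 .
$$
Let $\zeta_k$ be a centered truncation of $\xi_k$. Conditioning on $M=M(t_n)$ and taking $B=M^TM$ gives $\|M\zeta\|^2-F\,\mathbb E\zeta_1^2=o(n)$ almost surely. Moreover,
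$$
\tfrac1n\|M(\xi-\zeta)\|^2\le\tfrac1n\|\xi-\zeta\|^2\to\mathbb E(\xi_1-\zeta_1)^2,
$$
which is arbitrarily small at high truncation levels. Since $\bar x(t_n)=\frac1n\sum_{k\le n}\xi_k\to0$, the first claim follows.

Now let the graphs be deterministic, and pad each $M(s)$ with an identity block to size $n\times n$. Let $P_s$ be the product of the gossip matrices after step $s$ and before $t_n$. It is independent of the earlier selections, and $B_s=\mathbb EP_s^TP_s$ has norm at most $1$.

The Doob martingale of $F(t_n)$ has increments $Y_s-\mathbb E_sY_s$, where
$$
Y_s=\operatorname{tr}\big[(M(s+1)-M(s))^TB_s(M(s+1)+M(s))\big].
$$
The difference $M(s+1)-M(s)$ vanishes at arrivals. At gossip steps it has rank at most one and norm $\sqrt{\delta_s}$. Hence $|Y_s|\le2\sqrt{\delta_s}$, and (5) applies to $Y_s/2$.

*(b)* Let $Z$ be $S$ or $F$, with decrement $\Delta_s$ at gossip step $s$. Let $\pi_s$ be the product of $1-1/n(s')$ over the gossip steps $s'$ with $s<s'<t_n$. Unrolling the recursion gives
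$$
Z(t_n)=n\beta_n-\sum_s\pi_s\big(\Delta_s-Z(s)/n(s)\big),
$$
where the sum runs over gossip steps. By (5), replacing $\Delta_s$ by $\mathbb E_s\Delta_s$ costs $o(n)$. By telescoping, $\sum_s\pi_s\le n\sum_s\pi_s/n(s)\le n$. Lemma 2, (1) and (a) now give (b).

*(c)* Fix $N$. For $k\ge N$, let $y_k=u_k-1/N$, where $u_k$ is the squared norm of column $k$. Let $a(s)$ be the sum of $1/n(s')$ over the gossip steps $s'$ with $s\le s'<t_n$, and put
$$
\Phi(s)=\sum_{N\le k\le n(s)}\phi_{a(s)}(y_k(s)).
$$
The arrival of agent $k$ adds at most $\phi_{a_{k,n}}(1)$ to $\Phi$. At a gossip step, Lemma 3 with $\nu=1$, concavity and (3) give $\mathbb E_s\Phi(s+1)\le\Phi(s)$. Also $\Phi(s+1)-\mathbb E_s\Phi(s+1)=\mathbb E_sY_s-Y_s$, where
$$
Y_s=\sum_k\big[\phi_{a(s+1)}(y_k(s))-\phi_{a(s+1)}(y_k(s+1))\big]\in[0,\delta_s].
$$
Thus (5) yields
$$
F(t_n)-N-n/N\le\Phi(t_n)\le\sum_{k\le n}\phi_{a_{k,n}}(1)+o(n).
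$$
Since $N$ is arbitrary, the first claim follows.

Suppose now that $\beta_m\le b$ for all $m\ge N$. Bernoulli's inequality gives $(m+1)\beta_{m+1}\ge m\beta_m-bK_m+1$ for these $m$. Summing over $k\le m<n$ and using $k\beta_k\ge1$, we obtain $n-k+1\le bn(1+a_{k,n})$ for $k\ge N$. By (3),
$$
\frac1n\sum_{k=N}^n\phi_{a_{k,n}}(1)\le\frac3n\sum_{j=1}^n\sqrt{\frac{bn}j}\le6\sqrt b .\qquad ∎
$$

*Proof of Theorem 5.* The $K_m$ are independent geometric variables with means $q_m=1/p_m-1$. If $p_n\to p>0$, their variances are bounded, so almost surely
$$
\frac1n\sum_{m<n}K_m\to q. \tag{6}
$$
Summation by parts gives $a_{1,n}=O(\log n)$ and $a_{\lceil yn\rceil,n}\to q\log(1/y)$ for $0<y\le1$. Hence $\beta_n\to\int_0^1y^q\,dy=p$, and for every bounded continuous $g$,
$$
\frac1n\sum_{k\le n}g(a_{k,n})\to\int_0^\infty e^{-s}g(qs)\,ds. \tag{7}
$$
If $p_n\to0$, couple $K_m$ with a smaller geometric variable of parameter $\max(p_m,\varepsilon)$. Since $\beta_n$ is nonincreasing in each $K_m$, we get $\limsup\beta_n\le\varepsilon$ for every $\varepsilon>0$. So $\beta_n\to p$ in all cases, and Proposition 7 gives (i) and (ii).

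For (iii), use $(1-1/m)^m\ge1/4$ for $m\ge2$. For every $b>0$ this gives
$$
\frac1n\sum_{k\le n}\phi_{a_{k,n}}(1)\le\frac1n+\phi_b(1)+4^b\beta_n .
$$
By Proposition 7(b) and (c), $V_n\to0$ in probability if and only if $\beta_n\to0$ in probability. By uniform integrability, $\mathbb EV_n\to0$ if and only if
$$
\mathbb E\beta_n=\frac1n\sum_{k=1}^n\prod_{m=k}^{n-1}\Big(1+\frac{q_m}m\Big)^{-1}\to0 .
$$
The products are nondecreasing in $k$. So this holds exactly when the product with $k=\lceil(1-\varepsilon)n\rceil$ tends to zero for every $\varepsilon\in(0,1)$. Since $1+\sum z_m\le\prod(1+z_m)\le e^{\sum z_m}$ for $z_m\ge0$, that condition is equivalent to (4). ∎

### B. Proof of Theorem 6

Fix a schedule satisfying (6). A lone agent is given a loop. By Proposition 7(a), it suffices to study $F/n$, or $\mathbb EF/n$ when the graphs are deterministic.

**(i) The path.** For $k\ge0$, let $c_k=\mathbb E\sum_{i\le n-k}\kappa_{i,i+k}$, so that $c_0=\mathbb EF$. An arrival adds the unit vector $e_0$ to $c$.

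At a gossip step, each edge other than the two end edges is selected with probability $1/n$. Averaging rows $i$ and $i+1$ replaces $\kappa_{ii}$, $\kappa_{i,i+1}$ and $\kappa_{i+1,i+1}$ by $\frac14(\kappa_{ii}+2\kappa_{i,i+1}+\kappa_{i+1,i+1})$. For every other $j$, it averages $\kappa_{ij}$ with $\kappa_{i+1,j}$. Summing over edges gives $c'=c+\frac1nQc+O(1/n)$ in the supremum norm, where
$$
\begin{aligned}
(Qc)_0&=c_1-c_0,\\
(Qc)_1&=\tfrac12(c_0-c_1)+(c_2-c_1),\\
(Qc)_k&=c_{k-1}-2c_k+c_{k+1}\qquad(k\ge2).
\end{aligned}
$$
The error comes from a bounded number of boundary terms for each $k$.

The operator $Q$ is a bounded Markov generator and $\|c\|_\infty\le n$. Thus $c'=e^{Q/n}c+O(1/n)$, and $e^{aQ}$ is a contraction in the supremum norm. It follows that
$$
c(t_n)=\sum_{k\le n}e^{a_{k,n}Q}e_0+O(\log n).
$$
By (7), $c_0(t_n)/n\to H_0$, where $H=\int_0^\infty e^{-s}e^{qsQ}e_0\,ds$ is a bounded solution of $H-qQH=e_0$.

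The equations for $k\ge2$ give $H_k=H_1z^{k-1}$, where $z\in(0,1)$ solves $z+1/z=2+1/q$. The equation for $k=1$ gives
$$
H_0=(2/z-1)H_1=\frac{1+R}{1-p}H_1 .
$$
Substituting into $H_0+q(H_0-H_1)=1$ gives the stated limit. It is at least $\sqrt p/2$ because $\sqrt p\le R\le2\sqrt p$. ∎

**(ii) The star.** Put $\theta=8p^2$. We may assume $\theta<1$. Let $g(r)=\sqrt{8r/\theta-4}$, and set $\omega(r)=g(r)-1$ for $r>\theta$ and $\omega(r)=0$ otherwise. On $(\theta,1]$ we have $1\le\omega\le q$. With $\Omega=\sum_i\omega(r_i)$, it follows that $F\le\theta n+\Omega$. It remains to show that $\Omega=o(n)$.

A gossip step involves the center $j$ and a uniformly distributed leaf $i$. Call it *bad* if $\kappa_{ij}>\theta/4$. By (1), this has conditional probability at most $4/(\theta(n-1))$. The martingale strong law shows that almost surely only $o(t)$ of the first $t$ steps are bad.

Suppose that $\Omega>0$, so $r_j>\theta$, and that the step is not bad. The squared norm of each new row is at most
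$$
\hat r=\tfrac14\big(\max(r_i,\theta)+r_j+\theta/2\big).
$$
Write $g_i=g(\max(r_i,\theta))\ge2$ and $g_j=g(r_j)\ge2$. Then
$$
4\le4g(\hat r)^2=g_i^2+g_j^2-4\le(g_i+g_j-2)^2 .
$$
The new contribution of the pair to $\Omega$ is therefore at most
$$
2g(\hat r)-2\le g_i+g_j-4\le\omega(r_i)+\omega(r_j)-1 .
$$
So such a step lowers $\Omega$ by at least $1$. An arrival adds at most $q$, and any gossip step adds at most $2q$.

Let $D(t)$ be $q\,n(t)$ minus the number of gossip steps before $t$. By (6), $D(t)=o(t)$. Let $s\le t$ be the last time at which $\Omega=0$, or $s=0$ if there is none. Then
$$
\Omega(t)\le O(1)+D(t)-D(s)+(2q+1)\,\#\{\text{bad steps before }t\}=o(t).
$$
Since $t=O(n(t))$, the claim follows. ∎

**(iii) Prescribed policies: lower bound.** Condition on the policy's own randomness, so that the graphs are deterministic. Let $v=\limsup\mathbb EF(t_n)/n$. Since $F$ does not increase between arrivals, $\mathbb EF(s)/n(s)\le v+o(1)$.

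Fix an integer $L\ge1$ and put $N=L3^L$. On arrival, each agent $k\ge N$ receives a token with level $0$ and clock $0$. At a gossip step with $n$ agents, initiator $i$ and partner $j$, perform two operations.

1. Advance the clock of each token of level $m$ by $3^{L-m}/n$. Delete all tokens whose clock is at least $1$, and all tokens held by $i$.
2. Each remaining token held by $j$ stays with probability $1/4$, moves to $i$ and gains one level with probability $1/4$, and is deleted otherwise.

A token reaching level $L+1$ is *finished* and removed. Given the selections, token $k$ is held by agent $i$ with probability at most $M_{ik}^2$. This follows by induction from $M_{jk}^2/4\le(M_{ik}+M_{jk})^2/4$. The expected number of tokens is therefore at most $\mathbb EF$.

Assign to a token of level $m$ and clock $c$ the worth $3^m(1-c)$. New tokens have worth $1$. Operation 1 lowers the expected worth of each token by at most $2\cdot3^L/n$. Operation 2 preserves it, since $\frac14+\frac34=1$. If $J_n$ is the expected number of tokens finished by time $t_n$, then
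$$
n-N\le2\cdot3^L\sum_{\text{gossip }s<t_n}\frac{\mathbb EF(s)}{n(s)}+3^L\,\mathbb EF(t_n)+3^{L+1}J_n. \tag{8}
$$

To bound $J_n$, let $y_m(i)$ be the expected sum of $e^{-Lc}$ over the tokens of level $m$ held by $i$. Tokens of level $0$ have never moved, so $y_0(i)\le1$. Put $\mu_m=L3^{L-m}$, which is at most $n$ whenever tokens exist.

Because the graphs are deterministic, the selected pair is independent of the current tokens. Each agent initiates with probability $1/n$. Hence, for $1\le m\le L$,
$$
y_m'(i)\le\Big(1-\frac{\mu_m}{2n}\Big)y_m(i)+\frac1{4n}\max_jy_{m-1}(j),
$$
where we used $e^{-z}\le1-z/2$ on $[0,1]$. By induction, $y_m(i)\le\prod_{h=1}^m(2\mu_h)^{-1}$ at all times.

All clocks are below $1$, so each agent holds on average at most $(e/2L)^L3^{-L(L-1)/2}$ tokens of level $L$. By the same independence, a gossip step finishes on average at most a quarter of this number. Dividing (8) by $n$ and using (6), we obtain
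$$
1\le3^L(2q+1)\,v+q\Big(\frac{3e}{2L}\Big)^L3^{-L(L-1)/2}.
$$

Choose $L=\lceil\lambda-\log_3\lambda\rceil+2$. We have $q\le3^{\lambda^2/2}$ and $\log_3(3e/2)<1.28$. The base-$3$ logarithm of the last term is thus at most
$$
\tfrac12(\lambda^2-L^2)-L\log_3L+1.78L\le-0.22\lambda+O(\log^2\lambda).
$$
For small $p$, that term is at most $1/2$. Then $v\ge\frac p4\,3^{-L}\ge p\lambda3^{-\lambda}/108$. ∎

**(iii) Prescribed policies: upper bound.** Now take $L=\lfloor\lambda\rfloor-1$ and $\varepsilon_m=3^{m-L}$. Define fractions $f_0,\dots,f_L$ summing to $1$ by $f_m=\varepsilon_mf_{m+1}$ for $m<L$. Then $f_L\ge2/3$ and $f_0=f_L3^{-L(L+1)/2}$. For small $p$ this gives
$$
qf_0\ge\tfrac23(1-p)3^{\lambda/2}\ge4 .
$$

*The policy.* Partition the agents into layers $W_0,\dots,W_L$ with deterministic sizes $(f_m+o(1))n$, one of which grows at each arrival. Every newcomer enters $W_0$. If another layer is due to grow, transfer to it a uniformly chosen earlier member of $W_0$.

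At each gossip step, draw a fresh uniform hub in each of $W_0,\dots,W_{L-1}$. Join every agent of $W_{m+1}$ to the hub of $W_m$, and the rest of $W_0$ to its own hub. The result is a tree. While some layer is empty, use the path. These choices ignore the gossip selections, so the policy is prescribed.

*Drifts.* Let $Z_m=\sum_{i\in W_m}r_i$ and $\rho_m=Z_m/|W_m|$. By drift we mean the expected increment given the history before the current step's draws. Terms with index $L+1$ are taken to be zero.

The initiator is a hub with probability $o(1)$. Up to this event, an initiator in $W_{m+1}$ has a uniform partner in $W_m$. For such a pair, both squared norms become $\frac14(r_i+r_j+2\kappa_{ij})$, and the mean of $\kappa_{ij}$ is $o(1)$ by (1). For $m\ge1$, the drift of $Z_m$ at a gossip step is therefore
$$
\tfrac14f_m(\rho_{m-1}-3\rho_m)+\tfrac14f_{m+1}(\rho_{m+1}-3\rho_m)+o(1).
$$
For $m=0$ it is at most $\frac14f_1(\rho_1-3\rho_0)+o(1)$, since gossip within $W_0$ cannot increase $Z_0$. At an arrival, the drift is at most $\rho_0$ for $m\ge1$, and at most $1$ for $m=0$.

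*From drifts to limits.* Suppose that $Z$ has bounded increments, with drift at most $g-\mu Z/n+o(1)$ at gossip steps and $h+o(1)$ at arrivals, where $\mu>0$ and $g,h\ge0$. Then almost surely
$$
\mu\limsup Z/n\le g+h/q. \tag{9}
$$
Indeed, the martingale part of $Z$ is almost surely $o(t)=o(n)$. Subtracting it leaves a process $\hat Z$ whose actual increments obey the same bounds, with $\hat Z$ in place of $Z$. Enlarge $g$ and $h$ slightly to absorb the $o(1)$ terms. Iteration and (7) give
$$
\hat Z-\frac{gn}\mu\le O(1)+h\sum_{k\le n}e^{-\mu a_{k,n}}=\frac{hn}{1+\mu q}+o(n),
$$
which proves (9). The argument is pathwise, so $g$ and $h$ may be random.

*Conclusion.* Put $\bar\rho_m=\limsup_t\rho_m\le1$. Applying (9) to each $Z_m$ gives $3f_1\bar\rho_0\le f_1\bar\rho_1+4/q$ and, for $1\le m\le L$,
$$
3(f_m+f_{m+1})\bar\rho_m\le f_m\bar\rho_{m-1}+f_{m+1}\bar\rho_{m+1}+4\bar\rho_0/q .
$$
Set $U_m=3^Lqf_m\bar\rho_m$ and multiply the $m$-th inequality by $3^{m-1}q$. Since $f_m+f_{m+1}\ge f_m/\varepsilon_m$ and $qf_0\ge4$, we obtain
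$$
U_0\le\frac43+\frac{\varepsilon_0}3U_1,\qquad U_m\le U_{m-1}+\frac{\varepsilon_m}3(U_{m+1}+U_0).
$$
Let $U=\max_mU_m$. Summing these inequalities, with $\sum_{m<L}\varepsilon_m\le\frac12$ and $\sum_{m\le L}\varepsilon_m\le\frac32$, gives $U\le\frac43+\frac23U$. So $U\le4$, and for small $p$,
$$
\limsup\frac Fn\le\sum_mf_m\bar\rho_m\le\frac{4(L+1)3^{-L}}q\le\frac{36\lambda3^{-\lambda}}q\le40\,p\lambda3^{-\lambda}.\qquad ∎
$$

## References

[1] J. M. Hendrickx and S. Martin, "Open multi-agent systems: Gossiping with random arrivals and departures," *IEEE CDC*, 2017. arXiv:1709.05142.

[2] C. Monnoyer de Galland, S. Martin, B. Gerencsér and J. M. Hendrickx, "Evolution of descriptors in open multi-agent systems for gossip interactions and beyond," arXiv:2009.02970.

[3] C. Monnoyer de Galland and J. M. Hendrickx, "Fundamental performance limitations for average consensus in open multi-agent systems," arXiv:2004.06533.

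[4] M. Franceschelli and P. Frasca, "Stability of open multi-agent systems and applications to dynamic consensus," arXiv:1906.00890.

[5] R. Vizuete and J. M. Hendrickx, "Consensus on open multi-agent systems over graphs sampled from graphons," arXiv:2503.24025.

[6] I. Markou, "A simple consensus model for an increasing population of agents with i.i.d incoming opinions," arXiv:2311.11774.

[7] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inform. Theory* 52 (2006), 2508–2530.

[8] D. Elboim, Y. Peres and R. Peretz, "The edge-averaging process on graphs with random initial opinions," arXiv:2504.19942.

[9] Y. Nonaka, H. Ono, K. Sadakane and M. Yamashita, "The hitting and cover times of Metropolis walks," *Theoret. Comput. Sci.* 411 (2010), 1889–1894.

[10] D. Aldous and D. Lanoue, "A lecture on the averaging process," *Probab. Surv.* 9 (2012), 90–102.

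[11] F. Sau, "Concentration and local smoothness of the averaging process," arXiv:2311.14176.

[12] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.* 18 (2013), no. 82.
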